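# Hidden-State Dynamics Beyond Contraction: Chaos in Noise-Free Random Recurrent Networks over Nearly Exponential Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the hidden state of a recurrent neural network usually assume contraction. For wide random networks with gain $g>1$, contraction fails and mean-field theory predicts deterministic chaos. That prediction sends the width $N$ to infinity before time, whereas an actual network reuses one finite matrix indefinitely. We prove the prediction for a single Gaussian weight matrix, without dynamical noise, for every $g>1$, up to time $T_N=\exp(N/\log^{64}N)$. For all but a fraction $1/T_N$ of initial states, the preactivations have the predicted Gaussian statistics at every time after a short transient. The leading $N/\log^{64}N$ singular values of the Jacobian grow at the predicted positive Lyapunov rate on every long time window, and independently started trajectories remain nearly orthogonal. The conclusions persist under an arbitrary input sequence of small amplitude, where the permitted amplitude does not depend on $N$. Nothing is claimed after time $T_N$.

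## 1 Introduction

A recurrent neural network (RNN) summarises a sequence by repeatedly passing a hidden state through the same weights. Chang (2026) asks whether this state settles down, and obtains convergence under contraction and summable backward drift. Growing hidden dimension and the loss of strict contraction are among the problems left open there. Behind both lies an older question: *what does the hidden state of one large network do in the long run when nothing forces it to contract?*

For random weights, Sompolinsky, Crisanti and Sommers (1988) predicted chaos once the gain exceeds one. Molgedey, Schuchhardt and Schuster (1992) computed the Lyapunov exponent in discrete time, and Wainrib and Galtier (2016) related it to the echo state property of Jaeger (2001). Clark (2026a) and Wang and Dai (2026) recently derived the full Lyapunov spectrum by non-rigorous mean-field methods.

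The standard rigorous tools leave the long-time question open. Mean-field limit theorems treat fixed horizons (Moynot and Samuelides, 2002; see Touboul, 2026, for a survey). Kac–Rice formulae count equilibria (Touboul, 2027), but do not describe typical trajectories. Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) has quantitative forms (Li and Wei, 2022; Celentano et al., 2025), but meets two obstacles here. Chaos amplifies polynomially small errors to order one within $O(\log N)$ steps. More seriously, $N$ linearly independent states and their successors determine the whole matrix, after which no fresh randomness remains.

We overcome both obstacles by proving properties of the matrix that hold simultaneously for all low-dimensional families of trajectories. These properties can then be used again and again. The only randomness spent over time is that of the initial state, whose finer digits are exposed by the expansion itself.

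The paper makes three contributions. First, it establishes the mean-field statistics and Lyapunov rate up to time $\exp(N^{1-o(1)})$ (Theorem 3.1). To our knowledge, no earlier result controls typical noise-free orbits of this model over a super-polynomial horizon. Second, it shows that no given weak input synchronises the network within that horizon. Third, it shows that perfect backward coherence is compatible with a hidden state that does not stabilise over this time (Corollary 3.2).

Section 2 introduces the model, Section 3 states the results, and Section 4 discusses related ideas and open problems. The main proof is in the Supplementary Material below.

## 2 Random Recurrent Networks and Their Mean-Field Description

### 2.1 The network

For $u,v\in\mathbb R^N$, write
$$\langle u,v\rangle=\frac1N\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\frac1N\sum_i|u_i|.$$
The unnormalised Euclidean norm is $|\cdot|$. Products and scalar functions of vectors act coordinatewise, and a vector in a matrix product stands for the corresponding diagonal matrix. We study
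$$h_{t+1}=\varphi(z_t),\qquad z_t=Wh_t+b_t. \tag{1}$$
The *drive* $b_t\in\mathbb R^N$ collects the input and bias terms.

**Assumption 2.1 (Weights).** The entries of $W$ are independent $\mathcal N(0,1/N)$ variables.

**Assumption 2.2 (Activation).** The function $\varphi$ is odd, bounded and $C^3$, with its first three derivatives bounded. It is strictly concave on $(0,\infty)$, $\varphi'>0$, and $g:=\varphi'(0)>1$.

For $\varphi=g\tanh$, the sequence $h_t/g$ is the usual Elman network with recurrent matrix $gW$.

### 2.2 Mean-field constants

Let $Q(s)=\mathbb E\,\varphi(\sqrt s\,Z)^2$, with $Z$ standard normal.

**Proposition 2.1.** The map $Q$ has a unique positive fixed point $q$, which attracts compact subsets of $(0,\infty)$ uniformly. For $G\sim\mathcal N(0,q)$, put
$$\gamma=\mathbb E\varphi'(G),\qquad \kappa=Q'(q)=q^{-1}\mathbb E[G\varphi(G)\varphi'(G)],\qquad \chi=\mathbb E\varphi'(G)^2 .$$
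Then $\gamma,\kappa\in(0,1)$ and
$$\lambda:=\tfrac12\log\chi>0.$$
Put $\psi(x)=\varphi(x)-\gamma x$ and $\Upsilon(\rho)=\gamma^2\rho+(1-\gamma^2)\rho^3$. If $G,G'$ are jointly Gaussian and centred, with variance $q$ and correlation $\rho$, then
$$|\mathbb E\varphi(G)\varphi(G')|\le q\Upsilon(|\rho|),\qquad |\mathbb E\psi(G)\psi(G')|\le q|\rho|^3. \tag{2}$$

*Proof.* The function $Q$ is increasing, and $Q(s)/s$ decreases strictly from $g^2$ to $0$. This gives the first claim. The inequality $0<x\varphi'(x)<\varphi(x)$ for $x>0$ gives $0<\kappa<1$. Hermite expansion gives $\mathbb E\varphi(G)\varphi(G')=q\sum_{n\text{ odd}}\pi_n\rho^n$, where $\pi_n\ge0$, $\sum\pi_n=1$, $\pi_1=\gamma^2$ and $\sum n\pi_n=\chi$. Since $\varphi$ is nonlinear, $\pi_1<1$. The expansion for $\psi$ omits the first term. ∎

## 3 Long-Horizon Theory

Set $T_N=\exp(N/\log^{64}N)$, and let $\sigma_i$ denote the $i$th largest singular value.

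**Theorem 3.1 (Chaos over nearly exponential times).** Let Assumptions 2.1–2.2 hold. Fix $\varepsilon>0$, an integer $p\ge1$, and a bounded Lipschitz function $f:\mathbb R^p\to\mathbb R$. There are constants $b_*>0$ and $C<\infty$, independent of $N$, with the following property.

Let $(b_t)$ be any deterministic drive with $\sup_t\|b_t\|\le b_*$. Let $h_t,h_t'$ solve (1) from independent uniform points of $[-g,g]^N$, independent of $W$. For a set of matrices of probability $1-o(1)$, uniformly in the drive, the following hold simultaneously with conditional probability at least $1-1/T_N$ given $W$.

(i) *Mean-field statistics.* For $C\log^2N\le t\le T_N$ and $1\le u\le p$,
$$\big|\|h_t\|^2-q\big|\le\varepsilon,\qquad |\langle h_t,h_{t+u}\rangle|\le\varepsilon,$$
$$\Big|\frac1N\sum_{i=1}^Nf(z_{t,i},\dots,z_{t+p-1,i})-\mathbb Ef(G_1,\dots,G_p)\Big|\le\varepsilon,$$
where $G_1,\dots,G_p$ are independent $\mathcal N(0,q)$ variables.

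(ii) *Lyapunov growth.* For $0\le s<t\le T_N$ and $1\le i\le N/\log^{64}N$,
$$\Big|\log\sigma_i\Big(\frac{\partial h_t}{\partial h_s}\Big)-\lambda(t-s)\Big|\le\varepsilon(t-s)+C\log^2N .$$

(iii) *No synchronisation.* For $C\log^2N\le t\le T_N$, we have $|\langle h_t,h'_t\rangle|\le\varepsilon$.

*Proof.* See the Supplementary Material. There are four steps.

1. Every low-dimensional family of short trajectories, including families chosen after seeing $W$, has a small exceptional subspace outside which $W$ acts like a fresh Gaussian matrix (§A.2).
2. Trajectories nearly orthogonal to that subspace follow mean-field theory. All their tangent directions within the family expand, and nearby trajectories decorrelate (§A.3).
3. Exponentially many decorrelated trajectories cannot all have a large projection on any one small subspace (§A.4).
4. Expansion makes small pieces of the evolved family nearly affine when viewed a short time earlier. Step 1 therefore applies to them again, and Step 3 shows that almost all their volume avoids the new exceptional subspace (§A.5). ∎

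**Corollary 3.2 (Backward coherence without stabilisation).** Take $b_t=0$ and condition on $W$. Almost surely, $h_t$ is a function of $h_{t+1}$. Thus the backward Markov sufficiency condition of Chang (2026) holds, and the ideal backward projector has zero loss. Nevertheless, on the event of Theorem 3.1, the reverse-martingale drift satisfies
$$\Big|\,\big\|\mathbb E[h_t\mid W,h_{t+1},h_{t+2},\dots]-h_{t+1}\big\|^2-2q\,\Big|\le4\varepsilon,\qquad C\log^2N\le t\le T_N-1 .$$

*Proof.* We have $h_t=W^{-1}\varphi^{-1}(h_{t+1})$, so the drift is $h_t-h_{t+1}$. Apply Theorem 3.1(i). ∎

**Remark 3.3 (Scope).** The drive may be zero, constant, periodic or non-stationary. A random drive obeying the same bound and independent of $(W,h_0,h_0')$ is covered by conditioning. The exponent $64$ has not been optimised.

## 4 Discussion

Above gain one, the quantity that stabilises is the distribution of activity across neurons. Throughout the horizon of Theorem 3.1, the state itself moves a macroscopic distance at each step, and state-to-state gradients explode at an explicit rate.

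Several ingredients come from elsewhere. Adaptive exploration of a Gaussian matrix is the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). The greedy construction of an exceptional subspace is in the spirit of weak regularity lemmas (Frieze and Kannan, 1999). Splitting an activation into a linear part and a Hermite remainder is standard in nonlinear random matrix theory (Pennington and Worah, 2017; for RNNs, Clark, 2026b). Following small expanding discs with controlled distortion is classical in non-uniformly expanding dynamics (Alves, Bonatti and Viana, 2000). What is new here is the pair of uniform statements in Propositions A.3 and A.5, and the induction that they make possible.

The following problems remain open.

(i) *Infinite time.* The theorem does not exclude capture by a stable cycle after $T_N$, and it does not construct a physical invariant measure.

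(ii) *Logarithmic factors.* We expect a horizon $e^{cN}$ and $cN$ expanding directions.

(iii) *Strong inputs.* These are predicted to suppress chaos, so an extension must involve the driven mean-field exponent.

(iv) *Other networks.* Continuous time, gated architectures and non-Gaussian weights are not treated.

# Supplementary Material

## A Proofs

### A.1 Conventions and products of the weight matrix

We may assume $\varepsilon\le\lambda/6$ and $p\ge2$. Put
$$\ell=\lceil\log^2N\rceil,\qquad k=\lceil N/\log^{64}N\rceil\asymp N\ell^{-32},\qquad a=\ell^{-4},\qquad d=k\ell^{12},$$
$$K_\pm=e^{(\lambda\pm\varepsilon)\ell},\qquad \Lambda=2\log(3g)+1,\qquad L=e^{\Lambda\ell},\qquad M=\lceil2(\Lambda+3)/\lambda\rceil+2 .$$

Positive constants $C,c$ and $\theta<1$ depend only on $\varphi$ and may change between occurrences. A large constant $R$, a small constant $\delta$, and finally $b_*$ will be chosen in that order. The notation $O(\cdot)$, $o(1)$ and constants $c'>0$ may depend on all fixed parameters. Throughout, $N$ is large.

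Bai and Yin (1986) proved that $\limsup_N\|W^n\|_{\rm op}\le n+1$ almost surely for each fixed $n$. We work on the event that $\|W^n\|_{\rm op}\le n+2$ for the finitely many $n$ needed, including $n=1$. Probabilities are always computed before restricting to this event. One step of (1) has first derivative at most $3g$ and second derivative at most $C\sqrt N$. Hence, for fixed $n\geq1$,
$$\text{a composition of at most $n\ell$ steps has first and second derivatives at most $L^n$,} \tag{A.1}$$
jointly in the state and the drives.

**Exploration.** Suppose $W$ is applied successively to at most $N$ vectors, each a measurable function of the earlier answers. Orthonormalise them to obtain $e_1,e_2,\dots$, inserting a new direction by a fixed rule whenever a vector lies in the previous span. Then $We_1,We_2,\dots$ are independent $\mathcal N(0,I_N)$ vectors. Indeed, given the earlier answers, $W$ keeps its original law on the orthogonal complement of the explored space.

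**Lemma A.1.** There are $n_0$ and $\delta_0>0$, depending only on $\varphi$, such that with probability $1-o(1)$,
$$\|D_{n_0}W\cdots D_1W\|_{\rm op}\le\tfrac14\quad\text{for all } D_i\in\mathcal D:=\{D\in[0,g]^N:\|D-\gamma\|\le\delta_0\}.$$

*Proof.* Fix $i\ge1$, $\eta>0$ and unit vectors $u,v$. Exploring $v,\dots,W^{i-1}v$ gives $W^iv=\Gamma\mathbf c$, where $\Gamma$ is an $N\times i$ standard Gaussian matrix and $|\mathbf c|\le3^{i-1}$. Since $N^{-1}\Gamma^{\mathsf T}u\sim\mathcal N(0,I_i/N)$, the event $|\langle u,W^iv\rangle|>\eta$ has probability exponentially small in $N$. Take a union bound over supports and $1/4$-nets. For small $\delta_0$, every submatrix of $W^i$ with at most $\delta_0N$ rows and columns then has norm at most $2\eta$.

Write $D_i=\gamma+E_i+E_i'$, where $E_i$ has at most $\delta_0N$ nonzero entries, each bounded by $g$, and the entries of $E_i'$ are bounded by $\sqrt{\delta_0}$. Expand the product. Terms with no factor $E'$ and at most one factor $E$ contribute at most $g(n_0+2)^3\gamma^{n_0-1}$, which is below $1/8$ for large $n_0$. Every other term contains a factor $E'$ or one of the small submatrices above. For small $\eta$ and $\delta_0$, these terms contribute at most $1/8$. ∎

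### A.2 Exceptional subspaces

Let $[x]_R=\max(-R,\min(x,R))$. Let $\mathcal F$ consist of the following functions of $(z_1,\dots,z_p,m)$, where $R'\in\{1,R\}$:
$$1,\quad |z_1|,\quad z_1-[z_1]_{\sqrt R},\quad \varphi(z_1+m),\quad \varphi'(z_1)z_2,\quad [m]_{R'},\quad \varphi'(z_1)[m]_{R'},\quad f(z).$$
Let $\mathcal U\subset\mathbb R^N$ be a subspace and $\Gamma$ an $N\times P$ matrix. Consider all vectors $\xi=F(\Gamma\mathbf c_1,\dots,\Gamma\mathbf c_p,m)$ with $F\in\mathcal F$, $m\in\mathcal U$ and $|\mathbf c_i|,\|m\|\le10(g+\sup|\varphi|)$. Call $\Gamma$ *typical for* $\mathcal U$ if any two such vectors satisfy
$$\|\Pi_{\mathcal U}(\xi-\mathbb E\xi)\|\le a,\qquad |\langle\xi,\xi'\rangle-\mathbb E\langle\xi,\xi'\rangle|\le a. \tag{A.2}$$
Here $\Pi_{\mathcal U}$ is the orthogonal projection, and $\mathbb E$ averages over a standard Gaussian matrix with the parameters held fixed.

**Lemma A.2.** If $\dim\mathcal U\le3d$ and $P=O(\ell)$, a standard Gaussian $\Gamma$ is typical with probability at least $1-e^{-c'a^2N}$.

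*Proof.* Fix the parameters and a unit test vector in $\mathcal U$. The coordinates of $(\xi,\xi')$ are independent and uniformly sub-Gaussian. The Hoeffding and Bernstein inequalities bound the probability of a deviation $a/2$ by $e^{-c'a^2N}$. When all entries of $\Gamma$ are bounded by $N$, the quantities concerned have Lipschitz constants in the parameters that are polynomial in $N$. A net of size $e^{O(d\log N)}$ therefore suffices, and $d\log N=o(a^2N)$. ∎

**Charts and tests.** Let $A,A'$ be large constants depending only on $\varphi$, to be fixed in §A.5. Put $\mathbb G=e^{-A'\ell}\mathbb Z\cap[-N,N]$. A *chart* $\Theta$ consists of

- an integer $0\le t_\Theta\le(A+M)\ell$;
- vectors $u_0,\dots,u_k\in\mathbb G^N$;
- drives $b_t\in\mathbb G^N$ of norm at most $2b_*$, for $-t_\Theta\le t\le3M\ell$.

A *label* $\alpha\in\mathbb G^k$ specifies the orbit $h_t$ started from $u_0+\sum\alpha_iu_i$ at time $-t_\Theta$. Its *chart tangents* are the solutions of
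$$w_{t+1}=\varphi'(z_t)\,Ww_t \tag{A.3}$$
started at time $-t_\Theta$ from $\sum\dot\alpha_iu_i$, where $\dot\alpha\in\mathbb G^k$.

A *test* consists of two labelled orbits, one chart tangent along the first, and one solution of (A.3) along the first started from a coordinate vector at some time. All are run through time $3M\ell$. There are $e^{O(k\ell N)}$ charts and $e^{O(k\ell)}$ tests per chart, and each test contains $O(\ell)$ vectors.

**Proposition A.3 (Exceptional subspace).** With probability $1-o(1)$, every chart has a subspace $V=V_\Theta$ of dimension at most $d$, with projection $\Pi$, such that the following hold.

(i) For each test there is a matrix $\Gamma$, typical for $\mathcal U=V+WV+\operatorname{span}(u_0,(b_t)_t)$, and a linear map $\mathbf c$ such that
$$Wx=W\Pi x+\Gamma\mathbf c(x),\qquad |\mathbf c(x)|=\|x-\Pi x\|,$$
for all $x$ in the span of $V$ and the vectors of the test.

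(ii) For all $t$ and all $D_i\in\mathcal D$,
$$\|(\Pi D_tW\Pi)\cdots(\Pi D_1W\Pi)\|_{\rm op}\le C\theta^t.$$

For a chart fixed in advance, the construction gives $V_\Theta=\{0\}$ with probability at least $1-e^{-c'a^2N}$.

*Proof.* Suppose $W$ has been explored on $V$, and run a test as follows. If $V\ne\{0\}$, let $S$ be the supremum of the norms in (ii) for $t=n_0$. As a measurable function of $(\Pi,W\Pi)$, choose $D_1,\dots,D_{n_0}\in\mathcal D$ and a unit vector $v_0\in V$ attaining at least $3S/4$. Explore the vectors of the test and, if $V\ne\{0\}$, the vectors $v_i=D_iWv_{i-1}$.

The images of the new orthonormal directions form a matrix $\Gamma$ that is standard Gaussian given the past. Say that the test *fails* if $\Gamma$ is not typical for $\mathcal U$, or if $\|\Pi D_i\Gamma\mathbf c\|>a|\mathbf c|$ for some $i$ and $\mathbf c$. While $\dim V\le d$, failure has conditional probability at most $e^{-c'a^2N}$. For the first condition this is Lemma A.2. For the second, use a net and the fact that $\langle u,D_i\Gamma\mathbf c\rangle$ is centred Gaussian with variance at most $g^2/N$ for unit $u$ and $\mathbf c$.

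Now start from $V=\{0\}$ and run a sequence of tests, adding each test's explored directions to $V$. After $k\ell^{10}$ tests, the dimension is $O(k\ell^{11})\le d$. The probability that some chart has a sequence of this length in which every test fails is at most
$$\exp\big\{O(k\ell N)+k\ell^{10}\big(O(k\ell)-c'a^2N\big)\big\}=o(1).$$
Let $V_\Theta$ be the final space of a longest failing sequence. No test fails from $V_\Theta$, which gives (i).

For a test that does not fail, $\Pi v_i=\Pi D_iW\Pi v_{i-1}+O(a)$. By Lemma A.1,
$$3S/4\le\|v_{n_0}\|+O(a)\le1/4+O(a).$$
Thus $S\le1/2$, which gives (ii). The last assertion is a union bound over single tests. ∎

### A.3 Dynamics away from the exceptional subspace

Fix a chart, and put $\operatorname{dev}(h)=\|\Pi h\|+\big|\|h\|^2-q\big|$. A label is *admissible* if its state at chart time $0$ satisfies either $\operatorname{dev}(h_0)\le\delta$, or
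$$V=\{0\},\qquad g/3\le\|h_0\|\le2g,\qquad \|h_0-u_0\|\le b_*. \tag{A.4}$$
The second alternative serves only to start the induction.

Call $w$ *$\vartheta$-flat* if $\|Ww\|_1\ge\vartheta\|w\|$. Write
$$\varrho(h,h')=\frac{|\langle h,h'\rangle|}{\|h\|\|h'\|},\qquad \varrho_t=\max_{1\le u\le p}\varrho(h_t,h_{t+u}).$$

**Proposition A.4 (One stage of the dynamics).** For $R$ large, then $\delta$ small, and then $b_*$ small, the following hold for admissible labels on the event of Proposition A.3.

(a) For $\ell\le t\le2M\ell$,
$$\big|\|h_t\|^2-q\big|\le Cb_*,\qquad \varrho_{t+1}\le\Upsilon(\varrho_t)+Cb_*.$$
The error in the $f$-average of Theorem 3.1(i) is at most $C_f(b_*+\max_{t\le t'<t+p}\varrho_{t'})$, where $C_f$ depends only on $f$, $p$ and $\varphi$. Under (A.4), also $\varrho_\ell\le Cb_*$.

(b) For $0\le i<M$, we have $\|\partial h_{(i+1)\ell}/\partial h_{i\ell}\|_{\rm op}\le K_+/2$. If a chart tangent has $w_0$ $\frac14$-flat, then $\|w_{(i+1)\ell}\|\ge2K_-\|w_{i\ell}\|$ and $w_{(i+1)\ell}$ is $\frac23$-flat.

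(c) There are numbers $q_t,\tilde q_t$, depending on the chart and $W$ but not on the labels, with $|q_t-q|+|\tilde q_t|\le Cb_*$ and the following property. If $h_0'-h_0$ is $\frac14$-flat and has norm in $[e^{-3\ell}/L,\,1/L]$, then
$$\|h_t\|^2=q_t+O(a),\qquad \langle h_t,h_t'\rangle=\tilde q_t+O(a),\qquad (M-1)\ell\le t\le2M\ell. \tag{A.5}$$

*Proof.* Steps 1–4 treat labels with $\operatorname{dev}(h_0)\le\delta$. Step 5 treats (A.4).

**Step 1: The order parameters contract.** For two states $h,h'$ in a test, put
$$v=\Pi h,\qquad s=\|h-v\|^2,\qquad m=Wv+b,$$
define $v',s',m'$ likewise, and put $\tilde s=\langle h-v,h'-v'\rangle$. Let $Y,Y'$ be centred scalar Gaussians with variances $s,s'$ and covariance $\tilde s$. By (A.2), the values at the next step satisfy, up to errors $O(a)$,
$$\begin{aligned}
v^+&=\Pi\,\mathbb E\varphi(m+Y),\\
s^+&=\mathbb E\|\varphi(m+Y)\|^2-\|v^+\|^2,\\
\tilde s^+&=\mathbb E\langle\varphi(m+Y),\varphi(m'+Y')\rangle-\langle v^+,v'^+\rangle.
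\end{aligned} \tag{A.6}$$

Consider the region where $\|v\|,\|v'\|,|s-q|,|s'-q|$ and $b_*$ are at most a small number $\omega$. Let $\Delta$ denote the difference between two parameter values in this region, under the same drive. Gaussian differentiation shows that the exact map (A.6) satisfies
$$\|\Delta v^+-\Pi DW\Delta v\|\le C\omega|\Delta s|,\qquad |\Delta s^+|\le(\kappa+C\omega)|\Delta s|+C\|\Delta v\|.$$
Here $D$ is an average of vectors $\mathbb E\varphi'(m+Y)$, so $D\in\mathcal D$. The factor $\omega$ in the first bound arises because $\partial_s\mathbb E\varphi(m+Y)=\frac12\mathbb E\varphi''(m+Y)$ is Lipschitz in $m$ and vanishes at $m=0$. If also $|\tilde s|\le\omega$ at both parameter values, then
$$|\Delta\tilde s^+|\le(\gamma^2+C\omega)|\Delta\tilde s|+C\big(\|\Delta v\|+\|\Delta v'\|+|\Delta s|+|\Delta s'|\big).$$

Take two sequences in the region that obey (A.6) up to errors $e>0$. We claim that, for small $\omega$,
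$$\Delta_t:=\|\Delta v_t\|+|\Delta s_t|\le C(\theta^t\Delta_0+e). \tag{A.7}$$
Choose $\theta<1$ larger than $(1+\kappa)/2$ and the rate in Proposition A.3(ii). Let $S_v,S_s$ be the suprema of $\|\Delta v_t\|$ and $|\Delta s_t|$ divided by $\theta^t\Delta_0+e$. Summing geometric series gives $S_v\le C+C\omega S_s$ and $S_s\le C+CS_v$. This proves (A.7). The analogous estimate for all five parameters follows as long as $|\tilde s|\le\omega$.

The constant sequence $(v,s)=(0,q)$ obeys (A.6) up to $Cb_*$. Induction using (A.7) therefore keeps the orbit in the region and gives
$$\operatorname{dev}(h_t)\le C(\theta^t\delta+b_*). \tag{A.8}$$
By (2), any two states in the region satisfy
$$\varrho(h^+,h'^+)\le\Upsilon(\varrho(h,h'))+C\omega, \tag{A.9}$$
even if their drives differ. For $t\ge\ell$ we may take $\omega=Cb_*$, and then $\|z_t-\Gamma\mathbf c(h_t)\|\le Cb_*$. Applying (A.2) to $f$ proves (a), apart from its last sentence.

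**Step 2: One step of a perturbation.** Let $h$ be a state of the test and $w$ a unit vector in the span of the test. Let $D\in[0,g]^N$, and suppose
$$\operatorname{dev}(h)+b_*+\|D-\varphi'(Wh)\|\le\delta_1. \tag{A.10}$$
Put $w^+=DWw$, $\beta=\langle w,h\rangle/q$ and $\tau=\operatorname{dist}(w,V+\mathbb Rh)$. Define $\beta^+,\tau^+$ likewise from $(h^+,w^+)$. We claim that for any $\eta>0$, if $R$ is large and then $\delta_1$ is small,
$$\begin{aligned}
&\|\Pi w^+-\Pi\tilde DW\Pi w\|\le\eta\quad\text{for some }\tilde D\in\mathcal D,\\
&|\beta^+-\kappa\beta|\le\eta,\\
&\|w^+\|\le\sqrt\chi+C(\|\Pi w\|+|\beta|)+\eta,\\
&\tau^+\ge\max\big(\sqrt\chi\,\tau,\ c\|Ww\|_1\big)-\eta.
\end{aligned} \tag{A.11}$$

Write $\approx$ for equality up to an error made arbitrarily small by these choices. Let $e$ be the unit vector along $h-\Pi h$, and let $w^\perp$ be the component of $w$ orthogonal to $V+\mathbb Rh$. Put
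$$\mathbf G=\sqrt q\,We,\qquad H=\beta\mathbf G+Ww^\perp,\qquad \mu=W\Pi w.$$
Then $Wh\approx\mathbf G$, $h^+\approx\varphi(\mathbf G)$ and $Ww\approx\mu+H$. The vectors $\mathbf G,H$ lie in the range of $\Gamma$. In the expectations of (A.2), their coordinates have the law of $(G,\beta G+\tau Z)$, where $Z$ is an independent standard normal. Also $\mu\in\mathcal U$ and $\|\mu\|\le3$.

The vector $\mu^\circ=\mu-[\mu]_R$ is supported on a set $I$ with $\|1_I\|\le3/R$. By (A.2), $H\approx[H]_{\sqrt R}$. Hence $1_IH\approx0$ and $(D-\varphi'(\mathbf G))H\approx0$, so
$$w^+\approx\varphi'(\mathbf G)([\mu]_R+H)+D\mu^\circ. \tag{A.12}$$

Since $\varphi'$ is even, (A.2) gives $\Pi w^+\approx\Pi(\gamma[\mu]_R+D\mu^\circ)$. The vector in parentheses is $\tilde D\mu$, where $\tilde D\in[0,g]^N$ equals $\gamma$ off $I$. For large $R$, $\tilde D\in\mathcal D$, which proves the first line of (A.11). Pairing (A.12) with $\varphi(\mathbf G)$ proves the second. The third follows from $\|\varphi'(\mathbf G)Ww^\perp\|^2\approx\chi\tau^2$.

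For the fourth line, set
$$\xi=(\varphi'(\mathbf G)-\gamma)[\mu]_1+\varphi'(\mathbf G)H-\kappa\beta\varphi(\mathbf G),$$
$$\Xi=\operatorname{Var}(\varphi'(G))\,\|[\mu]_1\|^2+\beta^2\,\mathbb E\big(G\varphi'(G)-\kappa\varphi(G)\big)^2+\chi\tau^2 .$$
Use (A.2), parity, $1_I\xi\approx0$ and $[\mu]_1[\mu]_R\ge[\mu]_1^2$. They give
$$\Pi\xi\approx0,\qquad \langle\xi,h^+\rangle\approx0,\qquad \|\xi\|^2\approx\Xi,$$
and $\langle\xi,w^+\rangle\ge\Xi$ up to an arbitrarily small error. Since $\Pi h^+\approx0$ and $\|h^+\|^2\approx q$, the vector $\xi$ is nearly orthogonal to $V+\mathbb Rh^+$. Hence $\tau^+\ge\sqrt\Xi-\eta/2$.

All three coefficients in $\Xi$ are positive. For the second, note that $x\varphi'(x)\equiv\kappa\varphi(x)$ would force $\kappa=1$ as $x\to0$. Finally,
$$\|\mu\|_1\le\|[\mu]_1\|+\|\mu\|\,\|1_{\{|\mu|>1\}}\|\le4\|[\mu]_1\|.$$
Thus $\|Ww\|_1\le C\sqrt\Xi$ up to an arbitrarily small error. This proves (A.11).

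**Step 3: Growth of perturbations.** Consider $w_{t+1}=D_tWw_t$ within the span of a test, with (A.10) holding at each step and $\|w_0\|=1$. Fix a large integer $n$, and take $\eta$ small in terms of $n$.

For $t\le2n$, the first two lines of (A.11) and Proposition A.3(ii) give $\|\Pi w_t\|+|\beta_t|\le C$. The third line then gives $\|w_{t+1}\|\le\sqrt\chi\|w_t\|+C$, so $\|w_t\|\le C\chi^{t/2}$. If $w_0$ is $\frac14$-flat, the fourth line gives $\tau_1\ge c$ and then $\|w_t\|\ge\tau_t\ge c\chi^{t/2}$. These constants do not depend on $n$. In the flat case, for large $n$ and $n\le t\le2n$,
$$\|Ww_t\|_1\ge(\sqrt{2/\pi}-a)\|w_t-\Pi w_t\|-C\ge\tfrac23\|w_t\|.$$

Split longer intervals into pieces of length between $n$ and $2n$. With $n$ large in terms of $\varepsilon$, we obtain, for $t\ge n$,
$$e^{(\lambda-\varepsilon/2)t}\le\|w_t\|\le e^{(\lambda+\varepsilon/2)t},\qquad w_t\text{ is }\tfrac23\text{-flat}. \tag{A.13}$$
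The upper bound does not require flatness of $w_0$.

This fixes $\eta$, $R$ and $\delta_1$. Take $\delta$ small enough that (A.8) implies (A.10) for solutions of (A.3). The operator norm of a matrix is at most $\sqrt N$ times its largest stretch of a coordinate vector, and $\sqrt N=e^{o(\ell)}$. Thus (A.13) proves (b).

**Step 4: Separation of pairs.** The difference $w_t=h_t'-h_t$ satisfies $w_{t+1}=D_tWw_t$ with
$$D_t=\int_0^1\varphi'(z_t+xWw_t)\,dx.$$
For small $\delta$, (A.10) holds while $\|w_t\|\le\delta$. By (A.13) and the one-step Lipschitz bound, the first time $t_1$ with $\|w_{t_1}\|>\delta$ lies in $[\ell,(M-2)\ell]$.

At that time $\|w_{t_1}\|\le3g\delta$, so $\varrho(h_{t_1},h'_{t_1})\le1-c\delta^2$, provided $b_*$ is small compared with $\delta^2$. Since $\rho-\Upsilon(\rho)=(1-\gamma^2)\rho(1-\rho^2)$, inequality (A.9) brings $\varrho(h_t,h_t')$ below $Cb_*$ within $O(1)$ further steps and keeps it there.

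The five-parameter form of (A.7) now applies to any two such pairs for at least $\ell/2$ steps before time $(M-1)\ell$. Both pairs obey the same recursion (A.6), with errors $O(a)$. Their parameters therefore agree up to $O(a)$ from then on. Defining $q_t,\tilde q_t$ from any one pair proves (c).

**Step 5: The case (A.4).** Here $Wx=\Gamma\mathbf c(x)$, so every vector in the span of a test is $\frac23$-flat. By (A.2), $\|h_{t+1}\|^2$ is within $Cb_*$ of $Q(\|h_t\|^2)$. For small $b_*$, the orbit thus reaches $\operatorname{dev}(h_{t_*})\le\delta$ at a time $t_*$ depending only on $\delta$ and $\varphi$.

For unit $\mathbf c'$ and bounded $\mathbf c$, (A.2) and $\varphi'>0$ give $\|\varphi'(\Gamma\mathbf c)\,\Gamma\mathbf c'\|\ge c$. The truncation used in Step 2 allows us to replace $\varphi'(\Gamma\mathbf c)$ by $D_t$. So the first $t_*$ steps change the norms of the perturbations in Steps 3–4 only by bounded factors, and those steps apply from time $t_*$.

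Finally, $u_0\in\mathcal U$ and oddness of $\varphi$ give $|\langle u_0,h_u\rangle|\le Cb_*$ for $u\ge1$. Hence $\varrho_0\le Cb_*$. The Hermite expansion of an odd function gives $\varrho_{t+1}\le\varrho_t+Cb_*$ for $t<t_*$. After that, (A.8) and (A.9) yield $\varrho_\ell\le Cb_*$. ∎

### A.4 Decorrelated families avoid every small subspace

For a random vector $Y\in\mathbb R^N$, define the seminorm
$$|Y|_d=\sup_{\dim V'\le d}\big(\mathbb E\|\Pi_{V'}Y\|^2\big)^{1/2}.$$
Let $\Sigma_Y=\mathbb E[\langle Y,\cdot\rangle Y]$. For any matrix $B$,
$$|BY|_d\le\|B\|_{\rm op}|Y|_d,\qquad \big||Y|_d^2-|Y'|_d^2\big|\le\sqrt d\,\|\Sigma_Y-\Sigma_{Y'}\|_{\rm HS}. \tag{A.14}$$
The first inequality uses $\Pi_{V'}B=\Pi_{V'}B\,\Pi_{B^{\mathsf T}V'}$. The second is Cauchy–Schwarz for the trace.

**Proposition A.5 (Spreading).** If $b_*$ is small in terms of $\delta$, the following holds with probability $1-o(1)$. Take any chart and any set of at least $e^{3k}$ labels whose orbits satisfy (A.5) pairwise, with $|q_t-q|+|\tilde q_t|\le Cb_*$. Then the orbit of a uniformly chosen member satisfies $|h_{M\ell}|_d\le\delta/8$.

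*Proof.* **Step 1: Reduction to the nonlinear remainder.** Up to an error $Cb_*$, we have $h_{t+1}=\gamma Wh_t+\psi(Wh_t)$. Iterating $n$ times gives
$$|h_{M\ell}|_d\le C(n+2)\gamma^n+C3^n\Big(b_*+\max_{M\ell-n\le t<M\ell}|\psi(Wh_t)|_d\Big).$$
We choose $n$ large and then $b_*$ small. It therefore suffices to show, for each such $t$, that
$$|\psi(Wh_t)|_d\le C\sqrt{b_*}. \tag{A.15}$$

**Step 2: A bound on the second moment.** Let $x=h_t-\mathbb Eh_t$, where the expectation is over the family. By (A.5), $\|\mathbb Eh_t\|^2\le Cb_*$ and $|\|x\|^2-q|\le Cb_*$. Distinct members have inner products of modulus at most $C_1a$, for a fixed constant $C_1$.

Let $u$ be a unit vector. If $n'$ members have $\langle x,u\rangle\ge\sqrt{2C_1a}$, then computing the squared norm of their sum gives
$$2C_1an'^2\le Cn'+C_1an'^2.$$
Hence $n'=O(1/a)$. Let $\Pi_0$ project onto $k$ leading eigenvectors of $\Sigma_x$. A $1/2$-net of the unit sphere of its range has at most $5^k$ points. So all but $O(5^k/a)$ members satisfy $\|\Pi_0x\|^2=O(a)$, and the exceptions form a fraction at most $e^{-k}$.

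The $k$ leading eigenvalues therefore sum to $O(a)$. For $\hat x=x-\Pi_0x$, it follows that
$$\|\Sigma_{\hat x}\|_{\rm op}=O(a/k).$$

**Step 3: Passing to a sample.** Draw $j=k\ell^{16}$ independent members. We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1): independent positive semidefinite $N\times N$ matrices $Y_i$ of norm at most $C$ satisfy
$$\mathbb E\Big\|\sum Y_i\Big\|_{\rm op}\le(e-1)\Big\|\sum\mathbb EY_i\Big\|_{\rm op}+C\log N.$$
Together with Markov's inequality, it shows that some sample has all of the following properties.

- Its members are distinct and satisfy $\|\Pi_0x\|^2=O(a)$.
- The empirical version of $\Sigma_{\hat x}$ has operator norm $O(a/k)$.
- The empirical version of $\Sigma_{\psi(Wh_t)}$ is within $O(j^{-1/2})$ of the original in Hilbert–Schmidt norm.

Since $d/j\to0$, (A.14) reduces (A.15) to the same bound for this sample.

Explore the $j$ sampled orbits through time $t$. This gives a space $\mathcal E$ of dimension $P=O(j\ell)<N$ and an $N\times P$ matrix $\Gamma$ of answers. For each fixed chart, time and list of labels, $\Gamma$ is standard Gaussian.

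The space $\mathcal E$ contains each $x^i-j^{-1}\sum_{i'}x^{i'}$, and the sample mean has squared norm $O(a)$. Thus $\operatorname{dist}(\hat x^i,\mathcal E)^2=O(a)$. Project $\hat x^i$ onto $\mathcal E$, rescale to norm $\sqrt q$, and let $\mathbf c_i\in\mathbb R^P$ be the coordinates of the result. Then $\|Wh_t^i-\Gamma\mathbf c_i\|\le C\sqrt{b_*}$ and, for a fixed constant $C_2$,
$$|\mathbf c_i|^2=q,\qquad |\mathbf c_i\cdot\mathbf c_{i'}|\le C_2a\ \ (i\ne i'),\qquad \Big\|\frac1j\sum_i\mathbf c_i\mathbf c_i^{\mathsf T}\Big\|_{\rm op}\le\frac{C_2a}k . \tag{A.16}$$

**Step 4: A deviation bound that beats the number of charts.** Fix a deterministic array satisfying (A.16). Let $S(\Gamma)=|\psi(\Gamma\mathbf c_i)|_d$, with $i$ uniform on $\{1,\dots,j\}$. By (A.16), $j^{-2}\sum_{i,i'}(\mathbf c_i\cdot\mathbf c_{i'})^2=O(a/k)$. Using (A.14), (2) and independence of the rows of $\Gamma$,
$$\mathbb ES^4\le Cd\Big(\frac1j+\frac1N+\frac1{j^2}\sum_{i\ne i'}|\mathbf c_i\cdot\mathbf c_{i'}|^6\Big)=O\Big(\frac dj+\frac dN+\frac{da^5}k\Big)=o(1).$$

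The last condition in (A.16) also makes $S$ Lipschitz in the entries of $\Gamma$, with constant $O(\sqrt{a/(kN)})$. Gaussian concentration gives
$$\mathbb P\big(S>\sqrt{b_*}\big)\le\exp(-c'kN\ell^4).$$

The arrays satisfying (A.16) have a $1/N$-net, consisting of such arrays, whose logarithmic size is $O(jP\log N)=O(kN\ell^2)$. The number of choices of chart, time and list of labels is $e^{O(kN\ell)}$. A union bound therefore covers all these choices at once. Since $\|\Gamma\mathbf c\|\le3|\mathbf c|$, passing from the net to an arbitrary array costs $O(1/N)$. This proves (A.15). ∎

### A.5 Proof of Theorem 3.1

Work on the events of Propositions A.3 and A.5. Write $h_0=(y,\bar y)$ with $y\in\mathbb R^k$, and fix $\bar y$. Let $\Phi_n$ be the map from time $n\ell$ to time $(n+1)\ell$. Put
$$X_n(y)=h_{n\ell},\qquad B_n(y)=D_yX_n(y),\qquad r=e^{-\ell}/L,$$
$$U_n(y)=\{y'\in\mathbb R^k:\|B_n(y)(y'-y)\|\le r\}.$$
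Call block $i$ *good* for $y$ if
$$\|D\Phi_i(X_i(y))\|_{\rm op}\le K_+,\qquad \|B_{i+1}(y)v\|\ge K_-\|B_i(y)v\|\quad\text{for all }v\in\mathbb R^k.$$
Note that $K_+/K_-^2\le e^{-\lambda\ell/2}$.

**Step 1: Distortion.** Suppose blocks $0,\dots,n-1$ are good for $y$. Then $U_n(y)$ is an ellipsoid contained in $U_0(y)$. For $y'\in U_n(y)$ and $v\in\mathbb R^k$, put $x_i=B_i(y)(y'-y)$ and $w_i=B_i(y)v$. For $i\le n$ we have $\|x_i\|\le rK_-^{i-n}$, and we claim that
$$\|X_i(y')-X_i(y)-x_i\|\le L\|x_i\|^2,\qquad \|B_i(y')v-w_i\|\le L\|x_i\|\|w_i\|. \tag{A.17}$$
Both errors vanish at $i=0$. If the bounds hold at $i$, then (A.1) bounds the next errors by $(K_++4)L\|x_i\|^2$ and $(K_++4)L\|x_i\|\|w_i\|$. Since $K_++4\le K_-^2$, the induction closes.

In particular, throughout $U_n(y)$, the vector $B_n(y')v$ equals $B_n(y)v$ up to relative error $e^{-\ell}$.

**Step 2: Regular points.** Put $\zeta=e^{-4\ell}L^{-3M-2}$. A chart *carries $y$ at block $n$*, by a given label, if the following hold.

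- Its drives from chart time $0$ onwards are the true drives from time $n\ell$ onwards, rounded to $\mathbb G$.
- The labelled state at chart time $0$ is within $\zeta$ of $X_n(y)$.
- Every unit vector in the range of $B_n(y)$ is within $\zeta$ of the time-$0$ value of a chart tangent with that label.

For $n\in\{0,M,2M,\dots\}$, call $y\in[-g,g]^k$ *$n$-regular* if

- (R1) blocks $0,\dots,n-1$ are good for $y$;
- (R2) every vector in the range of $B_n(y)$ is $\frac12$-flat;
- (R3) a single chart carries every $y'\in U_n(y)$ at block $n$ by an admissible label.

Let $y$ be $n$-regular, and write $U=U_n(y)$. By (A.17), the chart tangents that approximate unit tangent vectors at points of $U$ are $\frac14$-flat. By (A.1), for large $A'$, true and labelled orbits remain within $e^{-\ell}$ for $3M$ blocks, as do their tangents and block Jacobians. So Proposition A.4 transfers to the true orbits. For every $y'\in U$, part (a) holds, blocks $n,\dots,n+M-1$ are good, and (R2) holds at block $n+M$.

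**Step 3: A chart for the next stage.** We show that one chart $\Theta'$ carries every $y'\in U$ at block $n+M$.

Let $m=\max(n-A,0)$. Start an orbit $\hat X_i$ at block $m$ from $X_m(y)+x_m$, with tangent $\hat w_m=w_m$. As $y'$ varies, these starting points lie in a single $k$-dimensional affine space. If $m=0$, this is the true orbit of $y'$ with its true tangent.

Suppose $m>0$. The proof of (A.17) applies to this orbit too. Thus, for $m\le i\le n$, both $\hat X_i$ and $X_i(y')$ lie within $2r$ of $X_i(y)$, where $\|D\Phi_i\|_{\rm op}\le2K_+$. Consequently
$$\|\hat X_i-X_i(y')\|\le(2K_+)^{i-m}Lr^2K_-^{-2A}.$$
The tangent error $e_i=\|\hat w_i-B_i(y')v\|$ satisfies
$$e_m\le LrK_-^{-2A}\|w_n\|,\qquad e_{i+1}\le2K_+e_i+2L\|\hat X_i-X_i(y')\|\,\|w_n\|.$$
For $\|w_n\|\le2$, both errors at block $n$ are therefore $O(e^{-A\lambda\ell/2})$. At block $n+M$ they are $O(L^Me^{-A\lambda\ell/2})$, which is at most $\zeta/2$ once $A$ is large. By Step 2, the restriction $\|w_n\|\le2$ covers all unit vectors in the range of $B_{n+M}(y')$.

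Take $u_0=X_m(y)$, let $u_1,\dots,u_k$ be an orthonormal basis of the range of $B_m(y)$, and set $t_{\Theta'}=(n+M-m)\ell$. Round these vectors, the drives and the coefficients to $\mathbb G$. By (A.1), rounding costs at most $\zeta/2$ once $A'$ is large. This defines $\Theta'$.

**Step 4: Almost all of $U$ avoids the new exceptional subspace.** Let
$$\mathcal B=\{y'\in U:\|\Pi_{V_{\Theta'}}X_{n+M}(y')\|>\delta/4\}.$$
Choose a maximal subset of $\mathcal B$ that is $re^{-\ell}$-separated in the norm $\|B_n(y)\,\cdot\,\|$. Integrating (A.17) along segments shows that the differences of its images under $X_n$ have norms in $[re^{-\ell}/2,\,3r]$ and are $\frac13$-flat. The labels supplied by (R3) therefore satisfy the hypotheses of Proposition A.4(c) pairwise.

If this subset had $e^{3k}$ members or more, Proposition A.5 would contradict the definition of $\mathcal B$. So $\mathcal B$ is covered by fewer than $e^{3k}$ copies of $U$ scaled by $e^{-\ell}$, and
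$$\operatorname{vol}(\mathcal B)\le e^{3k-k\ell}\operatorname{vol}(U). \tag{A.18}$$

Write $\frac12U$ for $U$ scaled about its centre, and let $y'\in\frac12U\setminus\mathcal B$ be $n$-regular. Step 2 gives (R1) and (R2) at block $n+M$. Expansion and (A.17) give $U_{n+M}(y')\subset U$, so $\Theta'$ carries this whole ellipsoid. Relative to $\Theta'$,
$$\operatorname{dev}(X_{n+M}(y'))\le\delta/4+Cb_*\le\delta/2.$$
The other images of $U_{n+M}(y')$ are within $2r$ of $X_{n+M}(y')$, so all their labels are admissible. Hence $y'$ is $(n+M)$-regular.

**Step 5: Summing the losses.** Choose a maximal family of $n$-regular points $y_\nu$ for which the sets $\frac18U_n(y_\nu)$ are disjoint. These sets lie in $[-2g,2g]^k$ and have volumes bounded below, so the family is finite and
$$\sum_\nu\operatorname{vol}U_n(y_\nu)\le8^k(4g)^k.$$
By (A.17), the norms defining two intersecting ellipsoids agree up to a factor $1+o(1)$. Maximality then shows that the sets $\frac12U_n(y_\nu)$ cover all $n$-regular points.

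By (A.18), the points that are $n$-regular but not $(n+M)$-regular occupy, in outer measure, a fraction of $[-g,g]^k$ at most
$$16^ke^{3k-k\ell}\le e^{-k\ell/2}. \tag{A.19}$$
This bound does not depend on $n$.

**Step 6: Starting the induction.** Form the chart with $t_\Theta=0$, $u_0=(0,\bar y)$, and $u_1,\dots,u_k$ the first $k$ normalised coordinate vectors, all rounded to $\mathbb G$. It is independent of $W$.

Use the last assertion of Proposition A.3, Fubini's theorem and Markov's inequality, together with Hoeffding's inequality for $\|u_0\|^2$. For a set of $W$ of probability $1-o(1)$, all but a fraction $e^{-c'a^2N}$ of the values of $\bar y$ have $V_\Theta=\{0\}$ and $\|u_0\|\ge g/2$.

For these values, the chart carries every $y\in[-2g,2g]^k$ at block $0$ by a label satisfying (A.4). Condition (R2) follows from (A.2). Thus every $y\in[-g,g]^k$ is $0$-regular.

**Step 7: Conclusion.** Outside a set of initial states of probability $e^{-c'a^2N}+O(T_Ne^{-k\ell/2})$, regularity holds at every stage up to time $2T_N$.

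Along such an orbit, the windows in Proposition A.4(a) overlap. The inequalities $\varrho_\ell\le Cb_*$ and $\varrho_{t+1}\le\Upsilon(\varrho_t)+Cb_*$, with $\Upsilon'(0)=\gamma^2<1$, keep $\varrho_t$ below a fixed multiple of $b_*$. For small $b_*$, this proves (i).

Over $n'$ consecutive good blocks, the Jacobian has norm at most $K_+^{n'}$ and expands a $k$-dimensional subspace by at least $K_-^{n'}$. For general $s<t$, use the blocks contained in $[s,t]$ for the upper bound and the blocks covering $[s,t]$ for the lower bound. Each comparison costs a factor at most $(3g)^{2\ell}$. This proves (ii).

For (iii), fix $h_0'$ and a time $t\in[(n+M)\ell,(n+2M)\ell]$. Within an ellipsoid $U$ as above, suppose $n'$ points, separated as in Step 4, all have $\langle h_t,h_t'\rangle>\varepsilon$. Summing their states and using (A.5) gives
$$n'^2\varepsilon^2\le C(n'+n'^2b_*).$$
For small $b_*$, this forces $n'=O(1)$. The same holds with the opposite sign. The covering arguments of Steps 4–5 now show that the $n$-regular points violating (iii) at time $t$ occupy a fraction at most $e^{-k\ell/2}$ of the cube. Sum over $t\le T_N$ and integrate over $\bar y$ and $h_0'$.

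Since $T_N\le e^k$ and $k=o(a^2N)$, the total exceptional probability is
$$e^{-c'a^2N}+O(T_Ne^{-k\ell/2})\le1/T_N. \qquad ∎$$
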